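\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\lt}{\underline{\tau}}
\newcommand{\ut}{\bar{\tau}}

\title{A short proof of posterior contraction for the multivariate\\
spike-and-slab LASSO with outcomes of mixed type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of Ghosh and Deshpande (2025), which gives a posterior
contraction rate for the regression of $q$ dependent binary and continuous outcomes on
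$p\gg n$ covariates. We first prove the theorem exactly as stated, in one paragraph, by
showing that no sequence of designs meets its hypotheses. We then weaken the design
assumption to one that can be met and give a short proof of contraction at the same rate,
with the latent precision matrix unknown. The proof uses a single test based on the observed
residuals and never evaluates the mixed-type likelihood. This non-vacuous theorem needs two
further conditions and a large constant in front of the rate. Counterexamples show that none
of these three changes can be omitted.
\end{abstract}

\section{Introduction}

Binary and continuous outcomes measured on the same subject are often modeled by thresholding
some coordinates of a latent Gaussian vector. \citet{GD} combine this construction with the
spike-and-slab LASSO prior of \citet{RG} in a procedure they call \texttt{mixed-mSSL}. Their
main result, Theorem~1,\footnote{We follow the version of their paper in which this is the
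numbering and Assumption (A4) bounds an $\ell_1$ norm.} states that if the $p\times q$
coefficient matrix has $s$ non-zero rows, then its posterior contracts in Frobenius norm at
the rate $\epsilon_n=\sqrt{sq\log p/n}$.

Their argument follows \citet{WBH}, who treat fixed $q$. It conditions on the latent
variables, builds a least-squares test for every small superset of the true support, bounds
the posterior denominator from below, and finally removes the conditioning with a
``good-set'' lemma. We know of no other proof. For continuous outcomes alone, \citet{SD} and
\citet{NJG} apply the general testing theory of posterior contraction and then convert a
divergence between distributions into a distance between parameters. \citet{JG} do likewise
for generalized linear models with one outcome.

We first show that the eigenvalue assumption of \citet{GD} is incompatible with their growth
condition on $p$. This proves their theorem as stated (Theorem~\ref{thm:printed}), but only
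vacuously. Most of the paper is therefore about Theorem~\ref{thm:main}, which gives the same
rate under assumptions that can be met.

The proof of Theorem~\ref{thm:main} rests on one event: the residuals are nearly orthogonal to
every covariate, and their sample covariance has bounded norm. This event is likely under the
truth. It is exponentially unlikely under every distant, nearly sparse coefficient matrix,
whatever the precision matrix. An inequality of Le Cam \citep[see][Section~2.3]{Kleijn} turns
these two facts into contraction. We need no submodel estimators, no likelihood ratios, no
entropy bound for the parameter space, and no conditioning on latent variables. The first half
of our event is the constraint in the Dantzig selector \citep{CT}. \citet{Strawn} used that
estimator as a test in Bayesian linear regression, and similar events appear in \citet{CSV}
and \citet{Atchade}.

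Section~\ref{sec:model} describes the model and prior, Section~\ref{sec:theory} states the
results, and Section~\ref{sec:discussion} discusses their scope. The proofs are in
Section~\ref{sec:proofs} of the Supplementary Materials. Section~\ref{sec:details} contains
examples and counterexamples.

\section{Modeling Mixed-type Responses}
\label{sec:model}

Given fixed covariates $x_1,\dots,x_n\in\R^p$, let $z_i\sim\cN_q(B^\top x_i,\Sigma)$
independently, where $\Sigma=\Omega^{-1}$. We observe $y_{ik}=g_k(z_{ik})$, where $g_k(z)=z$
if outcome $k$ is continuous and $g_k(z)=\mathbf 1(z\ge0)$ if it is binary. The model requires
$\Sigma_{kk}=1$ for every binary $k$. We call a positive definite $\Omega$ with this property
\emph{admissible}.

Let $X$, $Y$ and $Z$ have rows $x_i^\top$, $y_i^\top$ and $z_i^\top$. Write $\Phi$ and $\phi$
for the standard normal distribution function and density. Put $\mu_k(t)=t$ for continuous $k$
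and $\mu_k=\Phi$ for binary $k$. Then $\E Y=\mu(XB)$, where $\mu$ applies $\mu_k$ to each
entry of column $k$. We define $\mu'(XB)$ in the same way from the derivatives. For matrices,
$\langle\cdot,\cdot\rangle$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and
$\|\cdot\|_0$ counts non-zero entries.

The first lemma controls the dependence among the observed outcomes.

\begin{lemma}[Sub-Gaussian outcomes]
\label{lem:subg}
Let $\Omega$ be admissible and $\Lambda=\|\Sigma\|_\op$. For every $B$ and every
$V\in\R^{n\times q}$,
\[
\E_{B,\Omega}\exp\langle V,Y-\mu(XB)\rangle\le\exp(\Lambda\|V\|_F^2/2).
\]
Hence, for $V\ne0$, the variable $T=\langle V,Y-\mu(XB)\rangle/(\sqrt\Lambda\|V\|_F)$
satisfies $\P(\pm T\ge t)\le e^{-t^2/2}$ for $t\ge 0$, $\E T^2\le1$ and $\E T^4\le16$.
\end{lemma}

\citet[Lemma~4.5]{BK} prove such a bound for Gaussian signs with the condition number of
$\Sigma$ in place of $\Lambda$; see also \citet{ZV}. The form above is an instance of the
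Gaussian H\"older inequality \citep{CDP}. We prove it directly in Section~\ref{sec:subg}, by
the martingale method that \citet{Neveu} used for hypercontractivity.

\subsection{Prior specification}
\label{sec:prior}

Under the prior $\Pi$, the entries $\beta_{jk}$ of $B$ are independent. Each comes from a
Laplace slab with rate $\lambda_1$ with probability $\theta$, and otherwise from a Laplace
spike with rate $\lambda_0$. As in the theory of \citet{GD}, the hyperparameters are
deterministic.

The matrix $\Omega$ is admissible and independent of $B$. All we use about its prior is that,
for a constant $C_2$ and the true value $\Omega_0$,
\begin{equation}
\label{eq:omega}
\Pi(\|\Omega-\Omega_0\|_F\le1/n)\ge\exp(-C_2n\epsilon_n^2).
\end{equation}
This is trivial when $\Omega$ is known. Section~\ref{sec:omega} checks it for the element-wise
prior of \citet{GD}, rescaled to be admissible. We do not require the prior to bound the
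eigenvalues of $\Omega$.

\section{Theoretical Results}
\label{sec:theory}

The data are generated by $(B_0,\Omega_0)$, with law $\P_0$ and expectation $\E_0$. The matrix
$B_0$ has entries $\beta^0_{jk}$, columns $\beta^0_k$ and $s$ non-zero rows. We abbreviate
\[
N=n\epsilon_n^2=sq\log p .
\]
The conclusion of interest is
\begin{equation}
\label{eq:goal}
\sup_{B_0}\ \E_0\,\Pi\bigl(\|B-B_0\|_F>M\epsilon_n\mid Y\bigr)\longrightarrow0 .
\end{equation}
The supremum runs over any class on which the assumptions hold uniformly, and all our bounds
are uniform over such a class. Constants do not depend on $n$.

\subsection{Posterior contraction of $B$ under the original assumptions}

The hypotheses of \citet{GD} are as follows.
\begin{itemize}
\item[(A1)] $q=n^b$ with $0<b<1/2$, $\log p\ge Cq\log n$, and $(\log p)^2=o(n)$.
\item[(A2)] $s\ge1$ and $s\log p=o(n)$.
\item[(A3)] $\|X\|_\infty\le\ut$, and there is $\lt>0$ such that
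$\|X\delta\|^2\ge\lt n\|\delta\|^2$ whenever $\|\delta\|_0<n$.
\item[(A4)] $\|B_0\|_1=o(N)$.
\item[(A5)] The spectrum of $\Omega_0$ lies in $[1/k_1,k_1]$.
\item[(A6)] $\lambda_1$ is fixed, $\lambda_0^2\ge C_0pq^2n^{1+\rho}$ and
$\theta\le C_1/(pq^2n^{1+\rho})$, where $0<\rho<b$.
\end{itemize}

\begin{lemma}[Range of a sparse eigenvalue bound]
\label{lem:design}
Suppose that (A1) holds, that $\|X\|_\infty\le\ut$, and that
$\|X\delta\|^2\ge\lt n\|\delta\|^2$ whenever $\|\delta\|_0\le m$. Then $m\log p=O(n)$.
\end{lemma}

The proof, in Section~\ref{sec:design}, is a volume argument of the kind used for lower bounds
in compressed sensing \citep[Chapter~10]{FR}.

\begin{theorem}[Theorem 1 of Ghosh and Deshpande]
\label{thm:printed}
If (A1)--(A6) hold, then \eqref{eq:goal} holds for every $M>0$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:design} with $m=n-1$ gives $\log p=O(1)$, contrary to (A1). So no sequence of
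designs satisfies the hypotheses.
\end{proof}

\subsection{Posterior contraction of $B$ under attainable assumptions}

To obtain a statement with content, we replace (A3) by (A3$'$) and add two conditions.
\begin{itemize}
\item[(A3$'$)] $\|X\|_\infty\le\ut$, and $\|X\delta\|^2\ge\lt n\|\delta\|^2$ whenever
$\|\delta\|_0\le m$, for some $m=m_n$ with $m/(sq)\to\infty$.
\item[(A7)] $p^{-a_2}\le\theta\le p^{-1-a_1}$ for constants $a_1,a_2>0$.
\item[(A8)] There is a constant $L\ge1$ such that, for every binary $k$ and every $\delta$
with $\|\delta\|_0\le m$ and $\|X\delta\|^2\le m\log p$,
\[
\sum_{i=1}^n(x_i^\top\delta)^2\,
\mathbf 1\bigl(|x_i^\top\beta_k^0|+|x_i^\top\delta|\le L\bigr)\ge\|X\delta\|^2/L .
\]
\end{itemize}
Assumption (A3$'$) is weaker than (A3), because (A1) and (A2) give $sq=o(n)$. By
Lemma~\ref{lem:design} it implies
\begin{equation}
\label{eq:small}
N=o(m\log p)\qquad\text{and}\qquad N=o(n),
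\end{equation}
so that $\epsilon_n\to0$. Assumption (A7) is the customary calibration of a sparsity prior
\citep[cf.][]{CSV}. Assumption (A8) keeps a fixed share of the design out of the flat tails of
$\Phi$, and it is void when all outcomes are continuous. Section~\ref{sec:exist} shows that
these assumptions can be met throughout the range $\epsilon_n\to0$.

In the next two lemmas, assume (A1), (A2), (A3$'$), (A4)--(A8) and \eqref{eq:omega}, and let
$n$ be large. Define the set of nearly sparse matrices
\[
\cB_K=\bigl\{B_0+\Delta+\Gamma:\ \|\Delta\|_0\le Ksq,\ \
\|X\Gamma\|_F^2+n\|\Gamma\|_F^2\le N\bigr\}.
\]
For a set $\cU$ of parameters, let $\P_\cU$ be the law of $Y$ when $(B,\Omega)$ is drawn from
$\Pi(\cdot\mid\cU)$. We write $\TV$ for total variation distance.

\begin{lemma}[Prior concentration]
\label{lem:prior}
There are a set $\cU$ and a constant $K\ge1$ such that $\TV(\P_0,\P_\cU)\to0$,
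$\Pi(\cU)\ge e^{-KN}$ and $\Pi(B\notin\cB_K)=o(\Pi(\cU))$.
\end{lemma}

Our test looks at the residual matrix $R=Y-\mu(XB_0)$. With $c_0=2\ut\sqrt{k_1}$, it accepts
on the event
\[
\cA=\bigl\{\|X^\top R\|_\infty\le c_0\sqrt{n\log p},\ \ \|R\|_\op^2\le2k_1n\bigr\}.
\]

\begin{lemma}[A single test]
\label{lem:test}
We have $\P_0(\cA)\to1$. For every $K\ge1$ there is a constant $M$ such that
$\P_{B,\Omega}(\cA)\le e^{-2KN}$ for all admissible $\Omega$ and all $B\in\cB_K$ with
$\|B-B_0\|_F>M\epsilon_n$.
\end{lemma}

Under such a $B$, the residuals drift in the direction $X(B-B_0)$, which the first constraint
in $\cA$ forbids. Only a large eigenvalue of $\Sigma$ could hide the drift, and that would
violate the second constraint.

\begin{theorem}[Posterior contraction for $B$]
\label{thm:main}
Suppose that (A1), (A2), (A3$'$) and (A4)--(A8) hold, and that the prior is as in
Section~\ref{sec:prior}. Then \eqref{eq:goal} holds for every sufficiently large constant $M$.
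\end{theorem}

We prove the two lemmas in Sections~\ref{sec:priorproof} and~\ref{sec:test} and combine them
in Section~\ref{sec:main}. Section~\ref{sec:counter} shows that Theorem~\ref{thm:main} becomes
false if we allow every $M>0$, if we delete either bound in (A7), or if we delete (A8).

The last of those examples also explains why we do not condition on $Z$. The conditional
result of \citet{GD} averages over $Z$ drawn from its true law, whereas their final step
averages over $Z$ drawn from its posterior. These laws need not be close. In
Example~\ref{ex:sat}, $Z$ determines a coefficient accurately while $Y$ cannot tell it from
its double.

\section{Discussion}
\label{sec:discussion}

The \texttt{mixed-mSSL} posterior attains the rate announced by \citet{GD} once the hypotheses
are repaired, and one test suffices to prove it. If $\Omega$ is known, as it is in effect in
their argument, or if its prior keeps $\|\Sigma\|_\op$ bounded, then the proof is shorter
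still. The second constraint in $\cA$ and the last step of Section~\ref{sec:test} can be
dropped.

The proof also gives a finer rate. For known $\Omega$, or for the prior of
Section~\ref{sec:omega}, it is unchanged if $sq$ is replaced throughout by any $d\in[q,sq]$
with $\|B_0\|_0\le d$ and $\|B_0\|_1\le d\log p$. If $s\to\infty$ and $\|B_0\|_0=o(sq)$, then
(A4) lets us take $d=o(sq)$. In that case \eqref{eq:goal} does hold for every $M>0$.

We do not claim that (A7) and (A8) are the weakest possible repairs, only that they cannot be
removed. We have not addressed the results of \citet{GD} on estimating $\Omega$ or on sure
screening.

\newpage
\appendix
\begin{center}
{\LARGE\textbf{Supplementary Materials}}
\end{center}

\section{Proofs}
\label{sec:proofs}

Throughout, $n$ is large. We often use $\log n=o(\log p)$, which follows from (A1).

\subsection{Proof of Lemma~\ref{lem:subg}}
\label{sec:subg}

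The rows are independent, so it suffices to treat one observation, with latent mean
$\alpha\in\R^q$, and one vector $v\in\R^q$. For $0\le t<1$ and $G\sim\cN(0,1)$, put
\[
\psi_k(t,x)=\Lambda^{-1}\log\E\exp\{\Lambda v_kg_k(x+\sqrt{1-t}\,G)\}.
\]
The backward heat equation for $e^{\Lambda\psi_k}$ reads
$2\partial_t\psi_k+\partial_x^2\psi_k+\Lambda(\partial_x\psi_k)^2=0$. Moreover
$\Sigma_{kk}\partial_x^2\psi_k=\partial_x^2\psi_k$ for every $k$, since $\Sigma_{kk}=1$ if $k$
is binary and $\psi_k$ is affine in $x$ if $k$ is continuous.

Let $z(t)$ be a Brownian motion with covariance $\Sigma$ started at $\alpha$, and set
$H_t=\exp\sum_k\psi_k(t,z_k(t))$. By It\^o's formula, the drift of $H_t$ is
\[
\tfrac12H_t\,(a^\top\Sigma a-\Lambda\|a\|^2)\le0,\qquad a_k=\partial_x\psi_k(t,z_k(t)).
\]
So $H_t$ is a positive local supermartingale, and hence a supermartingale. Almost surely no
$z_k(1)$ is zero, so $H_t\to\exp\sum_kv_kg_k(z_k(1))$ as $t\uparrow1$. By Fatou's lemma this
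limit has expectation at most $H_0$. Finally,
$\psi_k(0,\alpha_k)\le v_k\mu_k(\alpha_k)+\Lambda v_k^2/2$. This is an equality for continuous
$k$ and follows from Hoeffding's lemma for binary $k$. The bounds on $T$ are the usual
consequences of $\E e^{tT}\le e^{t^2/2}$. \qed

\subsection{Proof of Lemma~\ref{lem:design}}
\label{sec:design}

Any $m$ columns $X_j$ of $X$ are linearly independent, so $m\le n$. We may assume that
$r=\lfloor m/2\rfloor\ge1$. For each set $S$ of $r$ columns, choose signs so that
$w_S=\sum_{j\in S}\pm X_j$ satisfies $\|w_S\|^2\le\ut^2rn$; random signs achieve this on
average. If $|S'\setminus S|\ge r/2$, the eigenvalue bound gives $\|w_S-w_{S'}\|^2\ge\lt rn$.
Cover the ball of radius $\ut\sqrt{rn}$ in $\R^n$ by at most $c^n$ sets of diameter less than
$\sqrt{\lt rn}$, where $c$ is a constant. A set that contains $w_S$ can contain $w_{S'}$ only
if $|S'\setminus S|<r/2$, which leaves at most $2^rp^{r/2}$ choices of $S'$. Therefore
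\[
(p/r)^r\le\binom pr\le c^n2^rp^{r/2}.
\]
Taking logarithms gives $r\{\tfrac12\log p-\log(2r)\}\le n\log c$, and $\log(2r)=o(\log p)$.
\qed

\subsection{Proof of Lemma~\ref{lem:prior}}
\label{sec:priorproof}

\paragraph{Mass near the truth.}
Let $\cU$ be the set on which $\|\Omega-\Omega_0\|_F\le1/n$ and
$|\beta_{jk}-\beta^0_{jk}|\le n^{-2}$ whenever $\beta^0_{jk}\ne0$. There are at most $sq$
constraints on $B$. The slab gives each of them probability at least
$\theta\lambda_1n^{-2}e^{-\lambda_1(|\beta^0_{jk}|+1)}$. By (A4), (A7) and \eqref{eq:omega},
$\Pi(\cU)\ge e^{-DN}$ for a constant $D$.

Given $\cU$, the unconstrained entries of $B$ are independent and centered. By (A6) their
variance is $O(1/(pq^2n^{1+\rho}))$. Hence
\[
\E\bigl[\|X(B-B_0)\|_F^2\mid\cU\bigr]\le
nq\ut^2\bigl\{s^2n^{-4}+O(q^{-2}n^{-1-\rho})\bigr\}\to0 .
\]
The Kullback--Leibler divergence of the Gaussian law of $Z$ under $(B,\Omega)$ from its true
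law is
\[
\tfrac12\|X(B-B_0)\Omega_0^{1/2}\|_F^2+\tfrac n2\sum_l(d_l-1-\log d_l),
\]
where the $d_l$ are the eigenvalues of $\Omega_0^{1/2}\Sigma\Omega_0^{1/2}$. On $\cU$, (A5)
gives $\sum_l(d_l-1)^2=O(n^{-2})$. So the divergence tends to zero on average over
$\Pi(\cdot\mid\cU)$. Since $Y$ is a function of $Z$, the inequalities of Pinsker and Jensen
give $\TV(\P_0,\P_\cU)\to0$.

\paragraph{Near sparsity.}
Let $\Gamma$ contain the entries of $B$ drawn from the spike, with zeros elsewhere, and let
$\Delta=B-B_0-\Gamma$. The event $\|\Delta\|_0>Ksq$ requires more than $(K-1)sq$ draws from
the slab. By (A7), its probability is at most $(pq\theta)^{(K-1)sq}\le e^{-a_1(K-1)N/2}$.

A draw from the spike is $\cN(0,2W_{jk}/\lambda_0^2)$ with $W_{jk}$ standard exponential
\citep{AM}. By Chernoff's bound, $\sum_{j,k}W_{jk}\le2pq$ except with probability at most
$(2/e)^{pq}$. Condition on such values $W_{jk}$ and on which entries come from the spike. Then
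$G=(X\Gamma,\sqrt n\,\Gamma)$ is a centered Gaussian vector, and by (A6),
\[
\E\|G\|^2\le\nu:=4(\ut^2+1)npq/\lambda_0^2\to0 .
\]
The variable $\|G\|^2/\nu$ is a combination of $\chi^2_1$ variables with non-negative weights
summing to at most one. So $\E e^{\|G\|^2/(4\nu)}\le\sqrt2$ by Jensen's inequality.
Altogether,
\[
\Pi(B\notin\cB_K)\le e^{-a_1(K-1)N/2}+(2/e)^{pq}+\sqrt2\,e^{-N/(4\nu)} .
\]
For $K>\max\{D,1+2D/a_1\}$ this is $o(e^{-DN})$, and the lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem:test}}
\label{sec:test}

\paragraph{Type I error.}
Under $\P_0$ the rows $r_i$ of $R$ are independent and centered, and Lemma~\ref{lem:subg}
applies with $\Lambda\le k_1$. By a union bound, the first constraint in $\cA$ fails with
probability at most $2pq\cdot p^{-2}\to0$. The same lemma gives
$\|\E_0R^\top R\|_\op\le k_1n$ and
\[
\E_0\|R^\top R-\E_0R^\top R\|_F^2\le\sum_i\E_0\|r_i\|^4\le16k_1^2nq^2=o(n^2).
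\]
By Markov's inequality, the second constraint also holds with probability tending to one.

\paragraph{Type II error: the drift.}
Fix an admissible $\Omega$ and $B=B_0+\Delta+\Gamma\in\cB_K$ with $\|B-B_0\|_F>M\epsilon_n$.
Then $\|\Delta\|_F>(M-1)\epsilon_n$ and $\|\Delta\|_0\le m$. From now on $\P$ and $\E$ refer
to $(B,\Omega)$, $\Lambda=\|\Sigma\|_\op$, and every $o(\cdot)$ is uniform in $(B,\Omega)$.

For each binary $k$ with $\|X\Delta_k\|^2>m\log p$, shrink the column $\Delta_k$ by the factor
in $(0,1)$ that gives equality. Call the resulting matrix $\tilde\Delta$, and put
$V=X\tilde\Delta$ and $w=\|V\|_F$. By (A3$'$) and \eqref{eq:small},
\begin{equation}
\label{eq:w}
w^2\ge\min\{m\log p,\ \lt(M-1)^2N\}=\lt(M-1)^2N .
\end{equation}
Let $c_1=\phi(L)/L\le1$. For every $k$,
\[
\sum_iV_{ik}\{\mu_k(x_i^\top\beta^0_k+x_i^\top\Delta_k)-\mu_k(x_i^\top\beta^0_k)\}
\ge\sum_iV_{ik}\{\mu_k(x_i^\top\beta^0_k+V_{ik})-\mu_k(x_i^\top\beta^0_k)\}
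\ge c_1\sum_iV_{ik}^2 .
\]
The first inequality holds because $\mu_k$ is increasing. The second is trivial for continuous
$k$. For binary $k$ it follows from (A8), since every summand is non-negative and
$\Phi'\ge\phi(L)$ on $[-L,L]$. Each $\mu_k$ is $1$-Lipschitz and $\|X\Gamma\|_F\le\sqrt N$, so
\[
\langle V,\E R\rangle\ge c_1w^2-w\sqrt N .
\]
On $\cA$, however, $\|\tilde\Delta\|_1\le\sqrt{Ksq}\,\|\tilde\Delta\|_F$ and (A3$'$) give
\[
\langle V,R\rangle=\langle\tilde\Delta,X^\top R\rangle
\le c_0\sqrt{n\log p}\,\|\tilde\Delta\|_1\le c_0w\sqrt{KN/\lt}.
\]
By \eqref{eq:w}, if $M$ is large then $\cA$ implies $\langle V,R-\E R\rangle\le-c_1w^2/2$.
Lemma~\ref{lem:subg} now yields
\[
\P(\cA)\le\exp\{-c_1^2w^2/(8\Lambda)\}.
\]
This proves the claim unless
\begin{equation}
\label{eq:large}
w^2<c_2\Lambda N,\qquad\text{where } c_2=16K/c_1^2 .
\end{equation}

\paragraph{Type II error: a large eigenvalue.}
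Suppose that \eqref{eq:large} holds. By \eqref{eq:w}, $\Lambda\ge\lt(M-1)^2/c_2$, which we can
make as large as we wish. Let $f$ be $\mu$ or $\mu'$. Each $f_k$ is $1$-Lipschitz, and it
takes values in $[0,1]$ if $k$ is binary. At most $w^2/(m\log p)$ columns were shrunk, and all
of them are binary. So \eqref{eq:small} and \eqref{eq:large} give
\begin{equation}
\label{eq:close}
\|f(XB)-f(XB_0)\|_F\le\sqrt N+\Bigl(w^2+\frac{nw^2}{m\log p}\Bigr)^{1/2}
=o(\sqrt{\Lambda n}).
\end{equation}

Let $u$ be a unit eigenvector of $\Sigma$ with eigenvalue $\Lambda$, and define
\[
T_i=\Lambda^{-1/2}u^\top(y_i-\E y_i),\qquad
G_i=\Lambda^{-1/2}u^\top(z_i-\E z_i)\sim\cN(0,1).
\]
We have $\mathrm{Cov}(G_i,z_{ik})=\sqrt\Lambda\,u_k$ and
$\mathrm{Cov}(z_{ik},y_{ik})=\Sigma_{kk}\,\mu'(XB)_{ik}$. Regressing $G_i$ on each $z_{ik}$ in
turn therefore gives
\[
\E T_iG_i=\sum_ku_k^2\,\mu'(XB)_{ik}.
\]
Every column of $\mu'(XB_0)$ sums to at least $c_3n$, where $c_3=c_1\lt/\ut^2\le1$. For
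continuous $k$ this holds because $\mu_k'\equiv1$. For binary $k$, (A8) applied to a small
multiple of a coordinate vector shows that $|x_i^\top\beta_k^0|\le L$ for at least
$\lt n/(L\ut^2)$ indices $i$.

The matrices $\mu'(XB)$ and $\mu'(XB_0)$ differ only in binary columns. For those columns
$\Lambda u_k^2\le\Sigma_{kk}=1$, so their values $u_k^4$ sum to at most $1/\Lambda$. By the
Cauchy--Schwarz inequality and \eqref{eq:close},
\[
\sum_i\E T_iG_i\ge c_3n-\sqrt{n/\Lambda}\,\|\mu'(XB)-\mu'(XB_0)\|_F\ge c_3n/2 .
\]
Since $\sum_i\E G_i^2=n$, it follows that $\sum_i\E T_i^2\ge c_3^2n/4$.

On $\cA$, in contrast, \eqref{eq:close} gives
\[
\Bigl(\sum_iT_i^2\Bigr)^{1/2}=\Lambda^{-1/2}\|(R-\E R)u\|
\le\sqrt{2k_1n/\Lambda}+o(\sqrt n),
\]
so $\sum_iT_i^2\le c_3^2n/8$ if $M$ is large. The $T_i$ are independent, and $\E T_i^4\le16$
by Lemma~\ref{lem:subg}. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and taking $t=c_3^2/128$, we
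obtain
\[
\P(\cA)\le e^{tc_3^2n/8}\prod_i\E e^{-tT_i^2}
\le\exp(-tc_3^2n/8+8t^2n)=\exp(-c_3^4n/2048).
\]
This is at most $e^{-2KN}$ because $N=o(n)$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:main}

Let $\cF$ be any set of parameters, and put $h=\mathbf 1_\cA\,\Pi(\cF\mid Y)\in[0,1]$. The
integral of $h$ against the prior predictive law of $Y$ is
$\int_\cF\P_{B,\Omega}(\cA)\,d\Pi$. That law is at least $\Pi(\cU)\P_\cU$. This gives Le Cam's
inequality, which holds for any event $\cA$ and any $\cU$ of positive prior mass:
\begin{equation}
\label{eq:lecam}
\E_0\Pi(\cF\mid Y)\le\P_0(\cA^c)+\TV(\P_0,\P_\cU)
+\frac1{\Pi(\cU)}\int_\cF\P_{B,\Omega}(\cA)\,d\Pi .
\end{equation}
Take $\cU$ and $K$ from Lemma~\ref{lem:prior}, take $\cA$ and $M$ from Lemma~\ref{lem:test},
and let $\cF=\{\|B-B_0\|_F>M\epsilon_n\}$. The first two terms tend to zero. The integral is
at most $\Pi(B\notin\cB_K)+e^{-2KN}=o(\Pi(\cU))$. \qed

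\section{Additional details on the assumptions}
\label{sec:details}

\subsection{The element-wise prior on $\Omega$}
\label{sec:omega}

\citet{GD} give the precision matrix independent entries and truncate to the positive definite
cone. The diagonal entries are exponential with rate $\xi_1$. The off-diagonal entries are
Laplace with rate $\xi_1$ with probability $\eta$, and with rate $\xi_0$ otherwise. Such a
draw $\tilde\Omega$ need not be admissible, so we take $\Omega=J\tilde\Omega J$. Here $J$ is
diagonal, with $J_{kk}=\{(\tilde\Omega^{-1})_{kk}\}^{1/2}$ for binary $k$ and $J_{kk}=1$
otherwise. Let $\xi_1$ be fixed, let $\xi_0$ be arbitrary, and let $\log(1/\eta)=O(\log n)$.
This includes their calibration (B2)--(B3).

Before truncation, each free entry of $\tilde\Omega$ falls within $n^{-2}$ of its true value
with probability at least a constant times $\eta n^{-2}$, by (A5). If all of them do, then
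$\|\tilde\Omega-\Omega_0\|_F=o(1/n)$. In that case $\tilde\Omega$ is positive definite, so
truncation only increases the probability. By (A5) we then also have $\|J-I\|_F=o(1/n)$, and
hence $\|\Omega-\Omega_0\|_F=o(1/n)$. The probability is at least $\exp\{-O(q^2\log n)\}$.
Since $q^2\log n=O(q\log p)$ by (A1), \eqref{eq:omega} follows.

\subsection{Designs that satisfy (A3$'$) and (A8)}
\label{sec:exist}

If $m^2\log p=O(n)$, then (A8) follows from (A3$'$) and a uniform bound on
$|x_i^\top\beta^0_k|$ for binary $k$. Indeed, every $\delta$ in (A8) then satisfies
$|x_i^\top\delta|\le\ut\sqrt m\|\delta\|\le\ut m\sqrt{\log p/(\lt n)}=O(1)$.

The small-ball method \citep{Mendelson} covers the whole range $\epsilon_n\to0$. Choose $m$
with $sq=o(m)$ and $m\log p=o(n)$. Let $X$ consist of independent random signs, and suppose
that $\|\beta^0_k\|\le c$ for binary $k$. For $\|\delta\|=1$ and $\|\beta\|\le c$, the
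inequalities of Paley--Zygmund and Chebyshev give
\[
\P\bigl(1/2\le|x_i^\top\delta|\le L',\ |x_i^\top\beta|\le L'\bigr)\ge1/8
\]
for a constant $L'$. As $\delta$ and $\beta$ range over $m$-sparse vectors, these events form
a class of VC dimension $O(m\log p)=o(n)$. By the uniform law of large numbers, with
probability tending to one they all have empirical frequency at least $1/16$. By the
restricted isometry property, with probability tending to one
$\|X\delta\|^2\le2n\|\delta\|^2$ for all $m$-sparse $\delta$. For both facts see
\citet[Sections~8.3 and~10.5]{Vershynin}. The first gives (A3$'$) with $\lt=1/64$, so every
$\delta$ in (A8) has $\|\delta\|\le1$. Together they give (A8) with $L=\max\{2L',128\}$.

\subsection{Counterexamples}
\label{sec:counter}

Take $s=1$ and, up to rounding, $q=n^{0.01}$, $m=n^{0.02}$ and $\log p=n^{0.03}$. Let
$\Omega=I$ be known, so that the posterior factorizes over the columns of $B$. Choose
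$h_1,\dots,h_p\in\{\pm1\}^n$ with $|h_j^\top h_{j'}|\le3\sqrt{n\log p}$ for $j\ne j'$; random
signs work. By Gershgorin's theorem, $H=(h_1,\dots,h_p)$ satisfies
$\|H\delta\|^2\ge n\|\delta\|^2/2$ whenever $\|\delta\|_0\le m+1$. Unless stated otherwise,
$X=H$, $\theta=p^{-2}$ and all outcomes are continuous. Each example meets every hypothesis of
Theorem~\ref{thm:main} except the one named.

\begin{ex}[$M$ must be large]
Let row $j$ of $B_0$ be $(\gamma,\dots,\gamma)$, where $n\gamma^2=\frac12\log p$. Each column
of $Y$ has law $\cN(\gamma h_j,I)$, whose Kullback--Leibler divergence from $\cN(0,I)$ is
$\frac14\log p$. If $j$ is uniform, Fano's inequality shows that a guess of $j$ from one
column is right with probability at most $\frac14+o(1)$. A posterior draw of column $k$ of $B$
uses only column $k$ of $Y$, and it reveals $j$ if its error is below $\gamma/2$. So for some
$j$, the expected fraction of columns with error at least $\gamma/2$ is at least $1/2$. This
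fraction is then at least $1/4$ with probability at least $1/3$. When that happens,
$\|B-B_0\|_F^2\ge q\gamma^2/16=\epsilon_n^2/32$. Thus \eqref{eq:goal} fails for $M=1/6$.
\end{ex}

\begin{ex}[The lower bound in (A7)]
Let $B_0$ have one non-zero entry, equal to $1$. For fixed $n$, the prior converges weakly to
the point mass at $0$ as $\theta\to0$ and $\lambda_0\to\infty$. So does the posterior, because
the likelihood is bounded, continuous and positive. Assumption (A6) allows $\theta$ and
$1/\lambda_0$ to be arbitrarily small. We can therefore choose them so that
$\E_0\Pi(\|B\|_F>1/2\mid Y)\le1/n$, and \eqref{eq:goal} fails for every $M$.
\end{ex}

\begin{ex}[The upper bound in (A7)]
Let $\theta=1/(pq^2n^{1+\rho})$, as (A6) allows. Take $X_1=h_1$ and $X_j=h_j+h_1/\sqrt m$ for
$j\ge2$. If $\|\delta\|_0\le m$, then $X\delta=H\delta'$ with $\|\delta'\|_0\le m+1$ and
$\|\delta\|\le2\|\delta'\|$, so (A3$'$) holds. Let the only non-zero entry of $B_0$ be
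$\beta^0_{11}=\gamma$, where $n\gamma^2=\frac12m\log p$. Then $\gamma/\epsilon_n\to\infty$. We
work in the first column alone.

For each $m$-subset $S$ of $\{2,\dots,p\}$, let $\cU_S$ be the event that the slab entries are
exactly those in $S$ and that each lies within $n^{-2}$ of $\gamma/\sqrt m$. These events are
disjoint and equally likely. For a constant $c>0$, their union satisfies
\[
\Pi(\cU)\ge\binom{p-1}{m}(c\theta n^{-2})^m(1-\theta)^p\ge n^{-O(m)}.
\]
As in Section~\ref{sec:priorproof}, $\P_{\cU_S}$ is uniformly within $o(1)$ of
$\cN(\gamma h_1+d_S,I)$ in total variation, where $d_S=\gamma m^{-1/2}\sum_{j\in S}h_j$. The
$\chi^2$ divergence of the uniform mixture of these Gaussians from $\P_0$ is
\[
\E\exp(d_S^\top d_{S'})-1=(1+o(1))\,\E\,p^{|S\cap S'|/2}-1,
\]
where $S$ and $S'$ are independent and uniform. This tends to zero because
$\P(|S\cap S'|\ge l)\le\{m^2/(p-1)\}^l$. Hence $\TV(\P_0,\P_\cU)\to0$.

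The set $\cF=\{|\beta_{11}|>\gamma/2\}$ has prior mass at most
$\theta+e^{-\lambda_0\gamma/2}\le1/p$. Applying \eqref{eq:lecam} with $\cA$ the whole sample
space gives $\E_0\Pi(\cF\mid Y)\le o(1)+n^{O(m)}/p\to0$. So the posterior error is at least
$\gamma/2$ with probability tending to one, and \eqref{eq:goal} fails for every $M$.
\end{ex}

\begin{ex}[Assumption (A8)]
\label{ex:sat}
Make outcome $q$ binary, and let the only non-zero entry of $B_0$ be
$\beta^0_{1q}\in\{\log n,2\log n\}$. Both choices satisfy (A4). Under both,
$y_{iq}=\mathbf 1(x_{i1}>0)$ for all $i$ with probability at least $1-n\Phi(-\log n)\to1$. The
two laws of $Y$ are therefore at total variation distance $o(1)$, while the two parameters are
$\log n$ apart. The posterior cannot concentrate near both, so \eqref{eq:goal} fails for every
$M$.
\end{ex}

\end{document}
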